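# Minimax regression under $f$-divergence covariate shift, without importance weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift, a regression function is learned from source inputs and evaluated on target inputs. Optimal rates are known for particular models, and when the likelihood ratio is unbounded the optimal kernel methods need that ratio as an input. We treat arbitrary classes of bounded functions and arbitrary $f$-divergence constraints. Up to logarithmic factors, the minimax target risk is an explicit transform of the ordinary learning curve of the class. The lower bound assumes only that the functions agree at one input, and it holds for learners who know the source and the target. The upper bound is attained by a single estimator, which uses neither distribution nor the divergence. For classes of polynomial entropy we obtain rates without logarithmic factors, and we show that least squares can miss them by a power of the sample size.

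## 1 Introduction

Covariate shift (Shimodaira, 2000) describes learning problems in which the training inputs follow a source distribution $P$, the test inputs follow a target distribution $Q$, and the regression function is common to both. The optimal target risk is understood in three main situations:

- in regular parametric models, maximum likelihood is minimax for large samples (Ge et al., 2024);
- in smoothness classes, the error at a point is governed by the source mass nearby, which leads to sharp rates (Kpotufe and Martinet, 2021; Pathak et al., 2022; Schmidt-Hieber and Zamolodtchikov, 2024; Zamolodtchikov, 2026);
- in kernel classes, ridge regression is minimax when $\mathrm dQ/\mathrm dP$ is bounded. When the ratio only has a second moment and the eigenfunctions are uniformly bounded, a version weighted by the truncated ratio is nearly minimax (Ma et al., 2023).

Ma et al. (2023) ask for extensions to other classes of regression functions and to other measures of discrepancy. Later work on kernels covers further losses and moment conditions, again through importance weights (Feng et al., 2023; Gogolashvili et al., 2023). Amortila et al. (2024) treat finite classes under a bounded ratio, with an emphasis on misspecification. Divergence balls also appear in distributionally robust learning (Duchi and Namkoong, 2021; Aigner-Horev et al., 2026), where the labels may shift too and the criterion is different. To our knowledge, two questions have remained open for a general class: what the minimax rate is, and whether the likelihood ratio is needed to reach it.

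The difficulty is that a mean squared error under $P$ says little about where the error lies. Suppose that the source risk is $n^{-\kappa}$ and that the ratio has a moment of order $a$, and put $\theta=1-1/a$. Hölder's inequality bounds the target risk by $n^{-\theta\kappa}$. This is attained if the error is of constant size on a set of source mass $n^{-\kappa}$, which can happen to least squares.

We construct an estimator whose whole error distribution is controlled. Let $R_t$ be the minimax risk of the class from $t$ observations without shift. Simultaneously for all $m$, the squared error of our estimator is at most of order $m^{-1}\sum_{t<m}R_t$ outside a set of source mass $O(m\log^2 n/n)$. This yields a target guarantee for every divergence at once. With a matching lower bound, it shows that the minimax target risk is, up to logarithmic factors,
$$\max_{1\le m\le n}B(m)\,R_{m-1},$$
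where $B(m)$ is the largest target mass of a region that receives $m$ observations on average. In the example above, the optimal exponent is $\min(\theta,\kappa)$ rather than $\theta\kappa$.

The formula also covers several sources and labelled target data, which the estimator simply pools. We then evaluate it for standard divergences and study when the logarithms can be removed. Finally, we show that the worst case over sources matters: for one fixed source, knowing the target can help polynomially.

## 2 Notation

We write $P[g]=\int g\,\mathrm dP$. For a convex $f:\mathbb R_+\to\mathbb R\cup\{+\infty\}$ with $f(1)=0$, let
$$\mathcal D_f(Q,P)=P\big[f(\mathrm dQ/\mathrm dP)\big]$$
if $Q\ll P$, and $+\infty$ otherwise. The divergence between Bernoulli laws of means $v$ and $u$ is $d_f(v,u)$. The Legendre transform $f^*(y)=\sup_{x\ge0}\{xy-f(x)\}$ is non-decreasing.

Let $\mathcal H$ be a class of measurable functions from $\mathcal X$ to $[0,1]$. We observe $n\ge2$ independent pairs
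$$X_i\sim P_i,\qquad Y_i=h^\circ(X_i)+\xi_i,\qquad \mathbb E[e^{s\xi_i}\mid X_i]\le e^{s^2/2}\quad(s\in\mathbb R),$$
and we set $\nu=\sum_iP_i$. We assume that $\|h^\circ-h^\star\|_\infty\le\varepsilon$ for some $h^\star\in\mathcal H$. The *Gaussian model* is the case where $h^\circ\in\mathcal H$ and the noise is standard normal and independent of the inputs. Estimators may be randomised. As usual, the suprema and selections below are assumed measurable.

Three quantities describe the class.

- The *entropy* $H(\gamma)$ is the logarithm of the $\ell_\infty$ covering number of $\{(h(x_i))_{i\le 2n}:h\in\mathcal H\}$ at radius $\gamma$, maximised over $x\in\mathcal X^{2n}$.
- The *fat-shattering dimension* $\operatorname{fat}(\gamma)$ is the largest $d$ for which there are points $x_1,\dots,x_d$, levels $s_1,\dots,s_d$ and functions $h_\omega\in\mathcal H$, $\omega\in\{\pm1\}^d$, with $\omega_j(h_\omega(x_j)-s_j)\ge\gamma$ for all $\omega$ and $j$.
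- The *learning curve* is
$$R_t=\sup_\mu\ \inf_{\hat g}\ \sup_{h^\circ\in\mathcal H}\mathbb E\,\mu\big[(\hat g-h^\circ)^2\big],\qquad t\ge0,$$
where $\hat g$ uses $t$ observations of the Gaussian model with inputs drawn from $\mu$. We put $\bar R_m=\frac1m\sum_{t<m}R_t$. Both sequences are non-increasing.

We call $\mathcal H$ *pointed* if all its members take the same value at some input $x_0$. Linear predictors, for instance, agree at the origin.

## 3 From source moments to target risk

Let $W$ be a bounded function, to be thought of as a squared error. Integrating the Fenchel–Young inequality $xy\le f(x)+f^*(y)$ gives, for all $\lambda>0$ and $c\in\mathbb R$,
$$Q[W]\le c+\lambda P\big[f^*\big((W-c)/\lambda\big)\big]+\lambda\mathcal D_f(Q,P).\tag{1}$$
We use this classical duality (Ben-Tal and Teboulle, 2007) in the form given by Picard-Weibel and Guedj (2022). Our main example is the moment condition
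$$P\big[(\mathrm dQ/\mathrm dP)^a\big]\le V^{a-1},\qquad \theta:=1-1/a,\tag{2}$$
for $a\in(1,\infty]$, read as $\mathrm dQ/\mathrm dP\le V$ when $a=\infty$. Optimising (1) over $\lambda$, or applying Hölder's inequality, then yields
$$Q[W]\le c+V^\theta\,P\big[(W-c)_+^{1/\theta}\big]^\theta.\tag{3}$$

Each divergence thus calls for a different source moment of $W$. To serve all of them, we bound the source mass of every level set of $W$.

To allow several sources, we give each observation its own constraint. A *shift model* is a set
$$\mathcal S=\big\{(P_1,\dots,P_n,Q):\ \mathcal D_{f_i}(Q,P_i)\le r_i\text{ for all }i\big\},$$
with finite $r_i\ge 0$. A labelled target observation corresponds to a strictly convex $f_i$ and $r_i=0$. The *exposure function* of the model is
$$B(m)=\sup\Big\{v:\ (v,u)\in\mathcal K,\ \sum_iu_i\le m\Big\},\qquad \mathcal K=\big\{(v,u)\in[0,1]^{1+n}:\ d_{f_i}(v,u_i)\le r_i\ \forall i\big\}.$$

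**Lemma 1.** *The function $B$ is non-decreasing, $B(m)/m$ is non-increasing, and $B(m)\ge\min(1,m/n)$. For every member of $\mathcal S$ and every measurable set $A$, $Q(A)\le B(\nu(A))$.*

*Proof.* By joint convexity of $f$-divergences, $\mathcal K$ is convex. It contains $(0,\dots,0)$, so it is stable under multiplication by scalars in $[0,1]$. This gives the monotonicity of $B(m)/m$. It also contains $(1,\dots,1)$, which gives the lower bound. The last claim is the data-processing inequality for the map $\mathbf 1_A$. ∎

Averaging the $u_i$ over indices with identical constraints keeps a point in $\mathcal K$. Hence we may take these $u_i$ equal in the definition of $B$.

## 4 Distribution of the error

### 4.1 A bound at a single scale

Fix $\gamma\in(0,1]$, and let $\mathcal C\subset\mathbb R^n$ be a smallest $\ell_\infty$ cover of radius $\gamma$ of $\{(h(X_i))_{i\le n}:h\in\mathcal H\}$. For $g,g'\in\mathcal C$, define
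$$S(g,g')=\{i:|g_i-g'_i|>6\gamma\},\qquad T(g,g')=\sum_{i\in S(g,g')}\operatorname{sign}(g_i-g_i')\Big(Y_i-\frac{g_i+g'_i}2\Big),$$
$$\operatorname{rad}(g)=\max\big\{|S(g,g')|:\ g'\in\mathcal C,\ T(g,g')\le0\big\}.$$
Let $\hat g$ minimise $\operatorname{rad}$ over $\mathcal C$. Let $\hat h_\gamma\in\mathcal H$ be within $\gamma$ of $\hat g$ at all the inputs; it exists because the cover is minimal.

Selection by the radius of lost comparisons follows Birgé (2006). Comparing two functions only where they differ substantially is the idea of disagreement-based regression, for which Amortila et al. (2024) prove a finite-class analogue of the next lemma.

**Lemma 2.** *Let $\gamma\ge\varepsilon$ and $z\ge1$. With probability at least $1-3e^{-z}$,*
$$\nu\big(|\hat h_\gamma-h^\star|>10\gamma\big)\le16\,\frac{H(\gamma)+z}{\gamma^2}.$$

*Proof.* Put $M=2(H(\gamma)+z)/\gamma^2$.

We first work conditionally on the inputs. Choose $g^\star\in\mathcal C$ within $\gamma$ of $h^\star$, and hence within $2\gamma$ of $h^\circ$. Each term of $T(g^\star,g')$ has mean at least $3\gamma-2\gamma=\gamma$. Therefore
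$$\mathbb P\big(T(g^\star,g')\le0\big)\le\exp\big(-\gamma^2|S(g^\star,g')|/2\big).$$
A union bound over $g'$ shows that $\operatorname{rad}(g^\star)\le M$ with probability at least $1-e^{-z}$. On this event $\operatorname{rad}(\hat g)\le M$ too. Since $T$ is antisymmetric, one of $T(g^\star,\hat g)$ and $T(\hat g,g^\star)$ is non-positive, so $|S(\hat g,g^\star)|\le M$. Consequently $h=\hat h_\gamma$ satisfies
$$\#\{i:|h-h^\star|(X_i)>8\gamma\}\le M.\tag{4}$$

We pass to $\nu$ by symmetrisation, as in Anthony and Bartlett (2000). Let $\Omega$ be the event that some $h\in\mathcal H$ satisfies both (4) and $\nu(|h-h^\star|>10\gamma)>8M$. Draw independent copies $X'_i\sim P_i$. For such an $h$, Chebyshev's inequality shows that
$$\#\{i:|h-h^\star|(X'_i)>10\gamma\}\ge4M\tag{5}$$
with conditional probability at least $1/2$. Thus $\mathbb P(\Omega)$ is at most twice the probability that some $h$ satisfies (4) and (5).

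The latter probability is unchanged if each pair $(X_i,X_i')$ is swapped by an independent fair coin. Fix the $2n$ points before swapping, together with a $\gamma$-cover of $\mathcal H$ on them of size at most $e^{H(\gamma)}$. For each centre $g$, let $J_g$ be the set of positions where $|g-h^\star|>9\gamma$.

Suppose that $h$ satisfies (4) and (5) after swapping, and let $g$ be its centre. Then $J_g$ has at most $M$ positions in the first sample and at least $4M$ in the second. So $|J_g|\ge4M$, and the second count exceeds the first by at least $3|J_g|/5$. This difference is a sum of at most $|J_g|$ independent signs. By Hoeffding's inequality, the event has probability at most $e^{-9|J_g|/50}\le e^{-M/2}$ for each such $g$. Hence
$$\mathbb P(\Omega)\le2e^{H(\gamma)-M/2}\le2e^{-z}.$$
Outside the two exceptional events, the measure in the statement is at most $8M$. ∎

### 4.2 Combining the scales

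Let $\gamma_k=2^{-k}$ for $0\le k\le K:=\lceil\log_2n\rceil$. We combine the estimators pointwise, in the spirit of Lepski (1991). Set $G_0=\hat h_{\gamma_0}$. For $k\ge1$, let $G_k(x)$ be the projection of $\hat h_{\gamma_k}(x)$ on the interval
$$\big[G_{k-1}(x)-30\gamma_k,\ G_{k-1}(x)+30\gamma_k\big].$$
Our estimator is
$$\hat h:=G_K.$$
It depends only on $\mathcal H$ and on the data. At each $x$, its value lies in the convex hull of $\{h(x):h\in\mathcal H\}$. From now on, $W=(\hat h-h^\circ)^2$.

**Theorem 1 (Level sets and entropy).** *Let $z\ge1$. With probability at least $1-5e^{-z}$, for all $k\le K$ such that $\gamma_k\ge\varepsilon$,*
$$\nu\big(|\hat h-h^\circ|>41\gamma_k\big)\le22\,\frac{H(\gamma_k)+k+z}{\gamma_k^2}.$$

*Proof.* Apply Lemma 2 at each scale $\gamma_j\ge\varepsilon$, with $z+j$ in place of $z$. The total failure probability is at most $3e^{-z}/(1-e^{-1})\le5e^{-z}$.

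Consider a point $x$ with $|\hat h_{\gamma_j}-h^\star|(x)\le10\gamma_j$ for all $j\le k$. For $1\le j\le k$ we have $|\hat h_{\gamma_j}-\hat h_{\gamma_{j-1}}|(x)\le30\gamma_j$, so by induction $G_k(x)=\hat h_{\gamma_k}(x)$. The remaining projections move the value by at most $\sum_{j>k}30\gamma_j\le30\gamma_k$. Therefore $|\hat h-h^\circ|(x)\le40\gamma_k+\varepsilon\le41\gamma_k$.

The other points have $\nu$-measure at most $\sum_{j\le k}16\cdot4^j(H(\gamma_j)+j+z)$. Bounding $H(\gamma_j)+j$ by $H(\gamma_k)+k$ and summing the geometric series gives the result. ∎

### 4.3 Replacing the entropy by the learning curve

The next lemma shows that a class which is easy to learn without shift has small fat-shattering dimension. It rests on the link between cumulative risk and mutual information (Haussler and Opper, 1997; Yang and Barron, 1999). We sum over sample sizes because the shattering functions may differ by much more than $\gamma$, so the hardest sample size is not known in advance.

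**Lemma 3.** *For all $\gamma>0$ and all integers $m\ge1$, $\ \min\{\operatorname{fat}(\gamma),m\gamma^2\}\le4m\bar R_m$.*

*Proof.* Let $x_1,\dots,x_d$ be $\gamma$-shattered, with levels $s_j$ and functions $h_\omega$. Let $\mu$ be uniform on these points. Draw $\omega$ uniformly, and let $Z^t$ be the first $t$ observations of the Gaussian model with $h^\circ=h_\omega$. The Bayes risk
$$b_t=\mathbb E\operatorname{Var}\big(h_\omega(X_{t+1})\mid Z^t,X_{t+1}\big)$$
is non-increasing in $t$ and at most $R_t$. A signal of variance $v$ in standard Gaussian noise carries at most $\frac12\log(1+v)\le v/2$ nats. The chain rule therefore gives
$$I(\omega;Z^m)\le\tfrac12\sum_{t<m}b_t.$$

Estimate $\omega_j$ by comparing the posterior mean of $h_\omega(x_j)$ given $Z^m$ with $s_j$. Let $e_j$ be the error probability and $\bar e$ the average of the $e_j$. A wrong sign forces an error of at least $\gamma$ at $x_j$, so $b_m\ge\gamma^2\bar e$. Since the $\omega_j$ are independent, the inequalities of Fano, Pinsker and Jensen give
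$$I(\omega;Z^m)\ge\sum_jI(\omega_j;Z^m)\ge2\sum_j(\tfrac12-e_j)^2\ge2d(\tfrac12-\bar e)^2.$$
If $\bar e\ge1/4$, then $\sum_{t<m}b_t\ge mb_m\ge m\gamma^2/4$. Otherwise $I(\omega;Z^m)\ge d/8$, and $\sum_{t<m}b_t\ge d/4$. Taking the supremum over $d$ concludes. ∎

We also need the covering bound of Alon et al. (1997); see Theorem 12.8 of Anthony and Bartlett (1999). It provides an absolute constant $C_0$ such that, for $\gamma\in(0,1]$ and $d=\operatorname{fat}(\gamma/4)\ge1$,
$$H(\gamma)\le C_0\,d\log^2(2n/\gamma).\tag{6}$$
It is usually stated for $d\le2n$. For larger $d$, it follows by covering $[0,1]^{2n}$ with a grid.

**Theorem 2 (Level sets and the learning curve).** *There is an absolute constant $C$ for which the following holds. Put $\rho_m=C(\bar R_m+\varepsilon^2+n^{-2})$. Then $W\le\rho_1$ everywhere, and for $z\ge1$, with probability at least $1-5e^{-z}$,*
$$\nu(W>\rho_m)\le C\,m\,(\log^2n+z)\qquad\text{for all integers }m\ge1.$$

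*Proof.* Let $\Delta=\sup_{x,h,h'}|h(x)-h'(x)|$. Taking Dirac measures in the definition of $R_0$ shows that $R_0\ge\Delta^2/4$. Hence $W\le(\Delta+\varepsilon)^2\le8R_0+2\varepsilon^2$, which is the first claim.

Work on the event of Theorem 1. Fix $m$, and put $\alpha=\max(9\bar R_m^{1/2},\varepsilon,1/n)$. We take $C$ large enough that $\rho_m\ge(82\alpha)^2$.

If $\alpha>1$, then $W\le(1+\varepsilon)^2\le\rho_m$ everywhere. Otherwise, choose $k\le K$ with $\gamma:=\gamma_k\in[\alpha,2\alpha)$, and let $d=\operatorname{fat}(\gamma/4)$. Since $(\gamma/4)^2>4\bar R_m$, Lemma 3 at scale $\gamma/4$ forces
$$d\le4m\bar R_m\le m\gamma^2/16.$$

If $d=0$, then $\Delta\le\gamma/2$, and again $W\le\rho_m$ everywhere. If $d\ge1$, then (6) and $\gamma\ge1/n$ give $H(\gamma)+k+z\le C_1d(\log^2n+z)$ with $C_1$ absolute. As $\rho_m\ge(41\gamma)^2$, Theorem 1 bounds $\nu(W>\rho_m)$ by $22C_1(d/\gamma^2)(\log^2n+z)$. The bound $d/\gamma^2\le m/16$ finishes the proof. ∎

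## 5 Application to covariate shift

### 5.1 One bound for all divergences

**Corollary 1.** *Suppose that $P_1=\dots=P_n=P$. Let $z\ge1$ and $\ell=\lfloor n/(2C(\log^2n+z))\rfloor$, and assume $\ell\ge1$. With probability at least $1-5e^{-z}$, simultaneously for all $f$ and all $Q$,*
$$Q\big[(\hat h-h^\circ)^2\big]\le\inf_{\lambda>0,\ c\in\mathbb R}\Big\{c+\lambda\mathcal D_f(Q,P)+\frac\lambda\ell\sum_{m=1}^\ell f^*\Big(\frac{\rho_m-c}\lambda\Big)\Big\}.$$

*Proof.* By Theorem 2, $P(W>\rho_1)=0$, and $P(W>\rho_m)\le m/(2\ell)\le(m-1)/\ell$ for $m\ge2$. The sequence $\rho_m$ is non-increasing. Under $P$, the function $W$ is therefore stochastically dominated by $\rho_U$, with $U$ uniform on $\{1,\dots,\ell\}$. Since $f^*$ is non-decreasing, (1) gives the result. ∎

**Remark 1.** The parameter $c$ absorbs the term $C\varepsilon^2$ in $\rho_m$. Misspecification thus costs an additive $C\varepsilon^2$, however large the shift. Amortila et al. (2024) established this for finite classes and bounded ratios.

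### 5.2 The minimax risk

In the Gaussian model, we compare
$$\underline{\mathcal R}=\sup_{\mathcal S}\ \inf_{\hat g}\ \sup_{h^\circ\in\mathcal H}\mathbb E\,Q\big[(\hat g-h^\circ)^2\big],\qquad \overline{\mathcal R}=\sup_{\mathcal S}\ \sup_{h^\circ\in\mathcal H}\mathbb E\,Q\big[(\hat h-h^\circ)^2\big].$$
In $\underline{\mathcal R}$, the estimator may depend on $P_1,\dots,P_n$ and $Q$, so every form of importance weighting is allowed. The quantity $\overline{\mathcal R}$ is the worst-case risk of our estimator.

**Theorem 3 (Minimax risk under covariate shift).** *For every pointed class $\mathcal H$ and every shift model,*
$$\frac{\Psi}{4}\ \le\ \underline{\mathcal R}\ \le\ \overline{\mathcal R}\ \le\ C'\big(\Psi\log^4n+n^{-2}\big),\qquad\Psi:=\max_{1\le m\le n}B(m)\,R_{m-1},$$
*where $C'$ is an absolute constant. The upper bound holds for all classes, pointed or not. The lower bound remains true if observations with identical constraints are required to share the same source.*

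*Proof.* The middle inequality is immediate.

For the upper bound, apply Theorem 2 with $z=2\log n$. Since $W\le1$, the exceptional event contributes at most $5n^{-2}$ to the risk. Put $L=C(\log^2n+z)$, $J=\lfloor\log_2n\rfloor$ and $E_j=\{W>\rho_{2^j}\}$. The set $E_0$ is empty. Considering, at each point, the first $E_j$ that contains it, we get
$$W\le Cn^{-2}+C\bar R_{2^J}+C\sum_{j=1}^J\bar R_{2^{j-1}}\mathbf 1_{E_j}.$$
On the good event, Lemma 1 gives $Q(E_j)\le B(2^jL)\le2L\,B(2^{j-1})$. It also gives $B(2^J)\ge1/2$. Hence
$$Q[W]\le Cn^{-2}+2CL\sum_{j=0}^JB(2^j)\bar R_{2^j}.$$
For $m\le n$, the monotonicity of $B(t)/t$ yields
$$B(m)\bar R_m\le\sum_{t=1}^m\frac{B(t)R_{t-1}}t\le(1+\log n)\Psi.$$
This proves the upper bound.

For the lower bound, we place a hard problem in a rarely sampled region, a device that goes back to Ehrenfeucht et al. (1989). Fix an integer $1\le m\le n$, a distribution $\mu$, and $(v,u)\in\mathcal K$ with $v>0$ and $\sum_iu_i\le m$. Define
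$$P_i=\tfrac{u_i}2\mu+\big(1-\tfrac{u_i}2\big)\delta_{x_0},\qquad Q=\tfrac v2\mu+\big(1-\tfrac v2\big)\delta_{x_0}.$$
We have $(v/2,u/2)\in\mathcal K$, and all these laws are images of Bernoulli laws under one Markov kernel. By data processing, they form a member of $\mathcal S$. By the observation after Lemma 1, identical constraints may be given identical sources.

Let $I_i$ indicate that $X_i$ is drawn from the component $\mu$. Markov's inequality gives $\mathbb P(\sum_iI_i\le m-1)\ge1/2$.

Any estimator $\hat g$ for this problem defines an estimator $\tilde g$ based on $m-1$ observations with inputs from $\mu$, as follows. Draw $(I_i)$ conditionally on $\sum_iI_i\le m-1$. Put genuine observations at the positions where $I_i=1$. Simulate observations at $x_0$ for the other positions, which is possible because $h^\circ(x_0)$ is known. Then run $\hat g$. For every $h^\circ\in\mathcal H$,
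$$\mathbb E\,\mu\big[(\tilde g-h^\circ)^2\big]\le2\,\mathbb E\,\mu\big[(\hat g-h^\circ)^2\big]\le\frac4v\,\mathbb E\,Q\big[(\hat g-h^\circ)^2\big].$$
Take the supremum over $h^\circ$, the infimum over $\hat g$, and then the supremum over $\mu$ and $(v,u)$. This gives $\underline{\mathcal R}\ge B(m)R_{m-1}/4$. ∎

**Remark 2.** Since $\Psi\ge R_0/n$, the term $n^{-2}$ is negligible for any fixed class with at least two members. The lower bound does need some assumption: for constant functions, the inputs are irrelevant and no shift has any effect. For a class that is not pointed, the lower bound applies with the learning curve of any pointed subclass.

## 6 Some minimax rates

### 6.1 Standard divergences

Table 1 evaluates $\Psi$ for a single source with $n$ observations satisfying (2). We assume $2\le V\le n$ and write $N=n/V$.

**Table 1.** Order of $\Psi$, for $0<\kappa<1$ and $1\le d\le N$. The last row assumes $\theta<\kappa$ and $N^\theta\le n'\le N$.

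| Shift | $B(m)$, capped at 1 | $R_t\asymp(1+t)^{-\kappa}$ | $R_t\asymp\min(1,d/t)$ |
|---|---|---|---|
| Bounded ratio | $m/N$ | $N^{-\kappa}$ | $d/N$ |
| Moment of order $a$ | $(m/N)^\theta$ | $N^{-\min(\theta,\kappa)}$ | $(d/N)^\theta$ |
| Same, with $n'$ additional target observations | $\min\{(m/N)^\theta,m/n'\}$ | $N^{-\frac{\theta(1-\kappa)}{1-\theta}}(n')^{-\frac{\kappa-\theta}{1-\theta}}$ | $\min\{(d/N)^\theta,d/n'\}$ |

*Proof.* Inequality (3), applied to an indicator with $c=0$, gives $B(m)\le(m/N)^\theta$. Conversely, let $0<u\le1/V$ and
$$v=\max\{u,\ c_a(Vu)^\theta\},\qquad c_a=(1-2^{1-a})^{1/a},\quad c_\infty=1.\tag{7}$$
The Bernoulli laws of means $v$ and $u$ satisfy (2). This is clear if $v=u$ or $a=\infty$. Otherwise the moment is at most $v^au^{1-a}+1=(1-2^{1-a})V^{a-1}+1\le V^{a-1}$.

For two groups of observations with exposure functions $B_1$ and $B_2$, splitting $m$ equally gives $\frac12\min(B_1,B_2)\le B\le\min(B_1,B_2)$. Target observations have $B_2(m)=\min(1,m/n')$.

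It remains to maximise over $m$. Up to constants, $B(m)m^{-\kappa}$ is largest at $m=1$ or $m\asymp N$ in the first two rows, and at $m\asymp(n'N^{-\theta})^{1/(1-\theta)}$ in the third. In the last column, the maximum is at $m\asymp d$ by Lemma 1. ∎

When $n'$ is well inside the range of the last row, the rate for a polynomial learning curve is faster than either sample allows alone. Zamolodtchikov (2026) found such multiplicative rates for smoothness classes under different conditions on the shift.

### 6.2 Removing the logarithms

Under a polynomial entropy bound, the rates can be determined up to constants. This matters most for the Kullback–Leibler divergence, whose rate is itself logarithmic.

**Theorem 4 (Polynomial entropy).** *Let $p>0$ and $\kappa=2/(2+p)$. Assume that $H(\gamma)\le A\gamma^{-p}$ for all $\gamma\le1$ and all $n$, and that some pointed subclass has learning curve at least $A^{-1}(1+t)^{-\kappa}$. Consider a single source with $n\ge3$.*

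1. *Under (2), with $2\le V\le n$ and $\theta\ne\kappa$, we have $\underline{\mathcal R}\asymp\overline{\mathcal R}\asymp(V/n)^{\min(\theta,\kappa)}$.*
2. *Under $\mathcal D_{\mathrm{KL}}(Q,P)\le r$, with $1\le r\le\log n$, we have $\underline{\mathcal R}\asymp\overline{\mathcal R}\asymp r/\log n$.*

*The constants depend only on $A$, $p$ and $a$. The upper bounds use only the entropy assumption.*

*Proof.* On the event of Theorem 1,
$$P(W>s)\lesssim z\,s^{-1/\kappa}/n\qquad(0<s\le1).\tag{8}$$
To see this, use the smallest $k\le K$ with $41\gamma_k\le\sqrt s$. If there is none, then $\sqrt s<41/n$ and (8) is trivial.

If $\theta<\kappa$, integrating (8) gives $P[W^{1/\theta}]\lesssim z/n$. Then (3) with $c=0$ yields $Q[W]\lesssim z(V/n)^\theta$.

If $\theta>\kappa$, integrating (8) gives $P[W^{1/\theta}\mathbf 1_{W>c}]\lesssim z\,c^{1/\theta-1/\kappa}/n$. Then (3) with $c=(V/n)^\kappa$ yields $Q[W]\lesssim z(V/n)^\kappa$.

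For the Kullback–Leibler divergence, the inequality $d_f(v,u)\ge v\log(1/u)-\log2$ implies $B(\sqrt n)\le2(r+\log2)/\log n$. Taking $s=n^{-\kappa/2}$ in (8) and using Lemma 1,
$$Q[W]\le s+Q(W>s)\lesssim n^{-\kappa/2}+zB(\sqrt n)\lesssim z\,r/\log n.$$
In all three cases, integrating over $z$ gives the bound in expectation.

For the lower bounds, apply Theorem 3 to the pointed subclass. In the first case, use (7) with $m=1$ and with $m=\lfloor n/V\rfloor$. In the second, take $m=1$, $u=1/n$ and $v=r/\log n$, for which $d_f(v,u)\le v\log n=r$. ∎

Hölder balls of smoothness $s$ on $[0,1]^D$ satisfy the assumptions with $p=D/s$. Indeed, the usual lower-bound perturbations (Tsybakov, 2009) vanish at a corner of the cube. The classical exponent $2s/(2s+D)$ thus survives when $a>1+2s/D$, and is lost when $a<1+2s/D$.

**Remark 3.** Some logarithmic factor is necessary in Theorem 3.

*Proof.* Let $\mathcal H=\{h:h(x_0)=0,\ 0\le h(j)\le j^{-1/2}\text{ for }j\ge1\}$, and take $a=2$, $V=3$. A coordinatewise grid gives $H(\gamma)\lesssim\gamma^{-2}$. The upper bound of Theorem 4 for a bounded ratio gives $R_t\lesssim(1+t)^{-1/2}$, so $\Psi\lesssim n^{-1/2}$.

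For $j\le\sqrt n$, put $P(j)=j/n$ and $Q(j)=(n\log n)^{-1/2}$, with the remaining masses at $x_0$. The second moment of the ratio tends to $5/2$. Switching $h(j)$ between $0$ and $j^{-1/2}$ changes the law of the data by a Kullback–Leibler divergence of $1/2$. Assouad's lemma then gives $\underline{\mathcal R}\gtrsim\sum_{j\le\sqrt n}Q(j)/j\asymp\sqrt{\log n/n}$. ∎

**Remark 4.** For kernel eigenvalues of order $j^{-2\alpha}$ with $\alpha>1/2$, Ma et al. (2023) obtain the exponent $2\alpha/(2\alpha+1)>1/2$ under a second moment. This is consistent with Table 1, because they require uniformly bounded eigenfunctions under $Q$. That requirement cannot be dropped.

*Proof.* Take the kernel $\mathbf 1\{i=j\}$ on the positive integers and $Q(j)\propto j^{-2\alpha}$, so that the eigenvalues are the $Q(j)$. For large $n$, choose $j$ with $4^{-\alpha}n^{-1/2}\le Q(j)\le n^{-1/2}$. Let $P(j)=1/n$, with $P$ proportional to $Q$ elsewhere. The ratio has second moment at most $2$. The unit ball contains $0$ and $\mathbf 1_{\{j\}}$, and the input $j$ is unobserved with probability at least $1/4$. The minimax risk is therefore at least $Q(j)/16$. ∎

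### 6.3 The rate of least squares

Ma et al. (2023) showed that constrained least squares over a kernel ball can be suboptimal when the bound on the ratio grows with $n$. Under a moment condition, a fixed bound already costs a power of $n$.

**Proposition 1.** *Let $p>0$, $\kappa=2/(2+p)$ and $1<a<\infty$. There is a convex pointed class with $H(\gamma)\lesssim\gamma^{-p}$, and a sequence of pairs $(P,Q)$ satisfying (2) with $V=2$, for which the following holds. In the Gaussian model with $h^\circ=0$, least squares has target error $\gtrsim n^{-\theta\kappa}$ with probability tending to one.*

*Proof.* On $\{x_0\}\cup\{0,1,2,\dots\}$, put $w_j=j^{-1/p}$ and
$$\mathcal H=\{h:\ h(x_0)=0,\ 0\le h(0)\le1,\ 0\le h(j)\le h(0)w_j\text{ for }j\ge1\}.$$
A coordinatewise grid gives $H(\gamma)\le\log(2/\gamma)+\sum_{j\le\gamma^{-p}}\log(w_j/\gamma)\lesssim\gamma^{-p}$.

Let $m=\lceil n^{1-\kappa}\rceil$ and $u=\eta m/n$, with $\eta>0$ to be chosen. Let $\mu$ be uniform on $\{m+1,\dots,2m\}$, and set $P=u\delta_0+(1-u)\mu$ and $Q=v\delta_0+(1-v)\mu$, with $v$ given by (7).

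Let $N_j$ be the number of observations at $j$, and $S_j$ the sum of their labels. Minimising the residual sum of squares subject to $h(0)=t$ gives a convex function $\Phi(t)$, with
$$\tfrac12\Phi'(1)=N_0-S_0-\sum_{j=m+1}^{2m}\big(w_jS_j-w_j^2N_j\big)_+.$$
With probability tending to one, all the numbers $v_j=w_j^2N_j$ in this sum lie in $[2^{-1-2/p},2]$, and $N_0-S_0\le2\eta m$. Given such inputs, the summands are independent and distributed as $(\sqrt{v_j}\,\zeta-v_j)_+$ with $\zeta$ standard normal. Their variances are at most $2$, and their means are at least some $c_p>0$.

For $\eta=c_p/8$, Chebyshev's inequality gives $\Phi'(1)<0$ with probability tending to one. Every least squares solution then has $h(0)=1$, and its target error is at least $v\gtrsim n^{-\theta\kappa}$. ∎

## 7 Perspectives

### 7.1 A fixed source

Theorem 3 concerns the worst case over sources. It cannot be strengthened to hold for each source separately.

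**Proposition 2.** *For every large prime $q$, there are a finite class and a source $P$ such that, in the Gaussian model with $n=\lceil10q\log q\rceil$:*

- *for each $Q$ with $\mathrm dQ/\mathrm dP\le q$, some estimator has target risk at most $21/\sqrt q$ for all $h^\circ$;*
- *every estimator has target risk at least $1/16$ for some such $Q$ and some $h^\circ$.*

*Proof.* Let $P$ be uniform on $\mathbb F_q^2$. Let $\mathcal H$ consist of the indicators of the graphs of polynomials of degree less than $80$.

Fix $Q$, and call a graph heavy if its $Q$-mass is at least $20/\sqrt q$. Two distinct graphs meet in a set of $Q$-mass at most $80/q$. By Bonferroni's inequality, the union of $\lceil\sqrt q/10\rceil$ heavy graphs would have mass at least $2-0.4-o(1)$. So there are fewer than $\sqrt q$ heavy graphs.

Accept a heavy graph $\Gamma$ if $\sum_i\mathbf 1_\Gamma(X_i)(Y_i-\frac12)>0$. By Chernoff's bound with parameter $1/2$, this test of $h^\circ=\mathbf 1_\Gamma$ errs with probability at most
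$$\Big(1-\frac{1-e^{-1/8}}q+\frac{80e^{3/8}}{q^2}\Big)^n\le e^{-n/(10q)}\le\frac1q.$$
Output the indicator of the union of the accepted graphs. If no test errs, the loss is at most $20/\sqrt q$. A union bound over the tests proves the first claim.

For the second claim, draw a graph $\Gamma$ uniformly. Let $U_\Gamma$ be uniform on it, and take $h^\circ=\mathbf 1_\Gamma$ and $Q=(P+U_\Gamma)/2$. For an estimator $\hat g$, put $A=\{\hat g>1/2\}$ and $Z=U_\Gamma(A)-P(A)$. The loss is at least $(1-1/q-Z)/8$.

If the labels were pure noise, $A$ would be independent of $\Gamma$. Given $A$, the variable $Z$ would then be an average of $q$ centred, bounded, $80$-wise independent variables. Its moment of order $80$ would give $\mathbb P(Z>1/4)=O(q^{-40})$.

The true joint law of $\Gamma$ and the data has Kullback–Leibler divergence $n/(2q)$ from this pure-noise law. By data processing, under the true law,
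$$\mathbb P(Z>1/4)\le\frac{n/(2q)+\log2}{40\log q-O(1)}=\frac18+o(1).$$
Thus $\mathbb EZ\le3/8+o(1)$, and the average risk exceeds $1/16$ for large $q$. ∎

It remains open which pairs of a class and a source admit an optimal estimator that ignores the target.

### 7.2 Computation and logarithms

Our estimator enumerates empirical covers, and is not efficient in general. It would be useful to know whether Theorem 2 can be achieved with polynomially many calls to a regression oracle. The right power of the logarithm in Theorem 3 is also unknown; Remark 3 places it between $1/2$ and $4$.

## 8 Conclusion

For pointed classes of bounded functions, the worst-case cost of an $f$-divergence covariate shift is determined, up to logarithmic factors, by the learning curve of the class and the exposure function of the shift. One estimator attains this rate for all divergences and all combinations of sources, because it controls every level set of its error. In this minimax sense, and in the well-specified Gaussian model, knowledge of the importance weights gains at most logarithmic factors.

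## References

- E. Aigner-Horev, D. Rosenberg and R. Weiss. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.
- N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.
- P. Amortila, T. Cao and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.
- M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- M. Anthony and P. L. Bartlett. Function learning from interpolation. *Combinatorics, Probability and Computing*, 2000.
- A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance*, 2007.
- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP, Probabilités et Statistiques*, 2006.
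- J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- X. Feng, X. He, C. Wang, C. Wang and J. Zhang. Towards a unified analysis of kernel-based methods under covariate shift. *NeurIPS*, 2023.
- J. Ge, S. Tang, J. Fan, C. Ma and C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. *ICLR*, 2024.
- D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? Preprint, 2023.
- D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 1997.
- S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics*, 2021.
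- O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 1991.
- C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 2023.
- R. Pathak, C. Ma and M. J. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.
- A. Picard-Weibel and B. Guedj. Change of measure through the Legendre transform. arXiv:2202.05568, 2022.
- J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 2024.
- H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 2000.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
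- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
- P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
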